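# LOWER BOUNDS FOR THE MODULUS-BASED CIRCULANT AND SKEW-CIRCULANT SPLITTING ITERATION METHOD WITH FIXED AND VARIABLE SHIFTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the total number of inner sweeps used by the modulus-based circulant and skew-circulant splitting (MCSCS) method of Wu and Li. The matrix is symmetric Toeplitz, its two parts have eigenvalues in $[1,\kappa]$ with $\kappa$ large, its order is unrestricted, and the modulus parameter stays constant during a run. In the worst case, the method needs $\Omega(\kappa^{3/4})$ sweeps per digit however its parameters are chosen, and this is sharp up to a logarithm. If the shift may change at every sweep, it still needs $\Omega(\kappa^{2/3})$. Variable shifts do help: a random choice between two kinds of outer step needs only $O((\kappa\ln\kappa)^{5/7})$. If damped Jacobi steps are also admitted, the exponent $2/3$ is sharp.

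**Key words.** linear complementarity problem, Toeplitz matrix, modulus-based circulant and skew-circulant splitting, lower bound, variable shifts

**AMS subject classifications.** 65F10, 65Y20, 90C33

## 1. Introduction

Modulus-based splitting methods, introduced by Bai [1] and recently surveyed in [7], solve a linear complementarity problem (LCP) through a sequence of shifted linear systems. For Toeplitz systems, Ng [11] developed the circulant and skew-circulant splitting (CSCS) iteration, following the HSS iteration of Bai, Golub, and Ng [2]. Gu et al. [4] applied it to absolute value equations. Wu and Li treated Toeplitz LCPs first with circulant preconditioners [15] and then with inner CSCS sweeps [16]. The latter is the MCSCS method.

The method has a modulus parameter $\alpha$, a shift $\sigma$, and inner iteration numbers $l_k$. Wu and Li prove convergence for large $l_k$, and they choose $\alpha$ and $\sigma$ to minimize separate bounds for the outer and inner iterations. For symmetric matrices, their analysis leads to $O(\kappa^{3/4}\ln\kappa)$ sweeps per digit, where $\kappa$ is the ratio of the extreme eigenvalues of the two parts. The exponent $3/4$ also occurs in an upper bound of Sadiev, Kovalev, and Richtárik [12] for a different nested method.

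One might hope for much more. The outer iteration needs only $O(\sqrt\kappa)$ steps per digit, and each inner iteration is warm-started. Moreover, variable shifts make the cost of an alternating direction iteration logarithmic in the condition number when the matrices commute [13], and they can also be effective without commutativity [14].

In this paper, we show how far the choice of parameters can improve the method. The table gives the worst-case number of sweeps, divided by $\ln(1/\varepsilon)$, needed to reduce the error by a factor $\varepsilon\le\kappa^{-2}$. It refers to symmetric matrices of arbitrary order, $\kappa\ge2^{12}$, and an arbitrary but constant $\alpha$.

| Admissible steps | Lower bound | Upper bound |
|---|---|---|
| I. One shift and any $l_k$, as in [16] | $\Omega(\kappa^{3/4})$ | $O(\kappa^{3/4}\ln\kappa)$ |
| II. A new shift in every sweep | $\Omega(\kappa^{2/3})$ | $O((\kappa\ln\kappa)^{5/7})$ |
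| III. As in II, or damped Jacobi steps | $\Omega(\kappa^{2/3})$ | $O((\kappa\ln\kappa)^{2/3})$ |

The first upper bound is essentially that of [16]. To our knowledge, the other entries are new. Each lower bound holds on a single problem for all parameter choices at once, so it also covers adaptive and random choices. By comparison, Nesterov's accelerated projected gradient method [10] needs $O(\sqrt\kappa\ln(1/\varepsilon))$ Toeplitz products. No choice of shifts brings MCSCS to that order.

The proofs use several known devices: the reduction of two reflections to $2\times2$ matrices [5], Chebyshev polynomials in lower bounds [9], a coin toss that skips an expensive operation [8], and a norm weighted by the inverse of the mean step [3]. The main new ingredient is Lemma 4.2, which shows that any progress on the smallest eigenvalue forces an error polynomial to grow at a point just outside the spectrum.

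Section 2 collects notation and lemmas, and Section 3 describes the method with variable shifts. The lower bounds are proved in Section 4 and the upper bounds in Section 5. Section 6 gives conclusions.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|x\|_B^2=x^TBx$. Inequalities between symmetric matrices refer to the semidefinite order.

A Toeplitz matrix $A=(a_{j-k})\in\mathbb R^{n\times n}$ has a unique splitting $A=C+S$ into a circulant $C$ and a skew-circulant $S$ with equal main diagonals. Their first columns are given by

$$c_0=s_0=\frac{a_0}{2},\qquad c_j=\frac{a_j+a_{j-n}}2,\qquad s_j=\frac{a_j-a_{j-n}}2\qquad(0<j<n).$$

This is the splitting used in [11, 16]. Let $\mathcal T(\kappa)$ be the set of symmetric Toeplitz matrices, of any order, for which $I\le C,S\le\kappa I$. If $C$ and $S$ have eigenvalues in $[\varphi_{\min},\varphi_{\max}]$ with $\varphi_{\min}>0$, scaling puts $A$ in this class with $\kappa=\varphi_{\max}/\varphi_{\min}$. **We assume $\kappa\ge2^{12}$ throughout.**

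For $A\in\mathcal T(\kappa)$, the problem LCP$(q,A)$,

$$w=Az+q\ge0,\qquad z\ge0,\qquad z^Tw=0,$$

has a unique solution $(z^*,w^*)$.

**LEMMA 2.1** (See [1]). *Let $\alpha>0$. The function*

$$r(x)=(\alpha I+A)x-(\alpha I-A)|x|+q$$

*has the unique zero $x^*=\frac12(z^*-w^*/\alpha)$. Moreover, $z^*=|x^*|+x^*$ and $w^*=\alpha(|x^*|-x^*)$.*

A *starting pair* consists of vectors $z^0,w^0\ge0$ with $(z^0)^Tw^0=0$. It determines the initial vector $x^0=\frac12(z^0-w^0/\alpha)$, and every $x^0$ arises in this way. We measure the initial error by

$$d_0=\|z^0-z^*\|+\frac{\|w^0-w^*\|}{2\kappa},$$

which does not depend on $\alpha$.

**LEMMA 2.2** (See [6]). *Let $\chi$ be a bounded real measurable function on the circle with Fourier coefficients $y_j$. The operator $(y_{j-k})_{j,k\ge0}$ on $\ell^2$ has spectrum $[\operatorname{ess\,inf}\chi,\operatorname{ess\,sup}\chi]$.*

**LEMMA 2.3** (Chebyshev). *If $f$ is a polynomial of degree at most $D$, where $D\ge1$, and $t<-1$, then*

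$$|f(t)|\le\big(|t|+\sqrt{t^2-1}\big)^D\max_{0\le i\le D}|f(\cos(i\pi/D))|.$$

*Proof.* The Lagrange basis polynomials for these nodes alternate in sign at $t$. Hence the sum of their absolute values equals the absolute value at $t$ of the Chebyshev polynomial of degree $D$. This is at most $(|t|+\sqrt{t^2-1})^D$. □

## 3. The modulus-based CSCS iteration method with variable shifts

Let $H=\alpha I+A$.

**METHOD 1.** MCSCS iteration with variable shifts.

*Step 1:* Choose $\alpha>0$, form $x^0$ from the starting pair, and set $k=0$.

*Step 2:* Put $b^k=(\alpha I-A)|x^k|-q$ and carry out either (a) or (b).

(a) Choose $l_k\ge1$ and set $x^{k,0}=x^k$. For $l=0,\dots,l_k-1$, choose $\sigma=\sigma_{k,l}>0$ and perform the *sweep*

$$\begin{cases}((\alpha+\sigma)I+C)\,x^{k,l+\frac12}=(\sigma I-S)\,x^{k,l}+b^k,\\ ((\alpha+\sigma)I+S)\,x^{k,l+1}=(\sigma I-C)\,x^{k,l+\frac12}+b^k.\end{cases}$$

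Set $x^{k+1}=x^{k,l_k}$.

(b) Choose $0<\omega_k\le1/(\alpha+2\kappa)$, and set $l_k=1$ and $x^{k+1}=x^k+\omega_k(b^k-Hx^k)$.

*Step 3:* Set $z^{k+1}=|x^{k+1}|+x^{k+1}$. Stop, or increase $k$ and return to Step 2.

Since $H$ has a constant diagonal, (b) is a damped Jacobi step. A run with $K$ outer steps has *cost* $\sum_{k<K}l_k$, and each unit of cost takes a bounded number of FFTs.

Every run is of *type III*. A run is of *type II* if it uses only (a), and of *type I* if, in addition, all its shifts are equal. The runs of type I are those of the method in [16].

A sweep maps $x$ to $Wx+Vb^k$, where

$$\begin{aligned}V&=(\alpha+2\sigma)((\alpha+\sigma)I+S)^{-1}((\alpha+\sigma)I+C)^{-1},\\ W&=I-VH=((\alpha+\sigma)I+S)^{-1}\big[(\sigma I-C)((\alpha+\sigma)I+C)^{-1}\big](\sigma I-S).\end{aligned}\tag{3.1}$$

Thus an outer step can be written as

$$x^{k+1}=x^k-Q_k\,r(x^k).\tag{3.2}$$

In case (b), $Q_k=\omega_kI$. In case (a), $Q_k$ is obtained from $Q=0$ by applying the update

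$$Q^+=WQ+V\tag{3.3}$$

once for each sweep.

Suppose that $Cv=Sv=\lambda v$ with $1\le\lambda\le\kappa$, and put $\tau=\sigma+\alpha/2$. Then $V$ and $W$ act on $v$ as the scalars

$$\frac{2\tau}{(\tau+\lambda+\alpha/2)^2}\qquad\text{and}\qquad\Big(\frac{\tau-\lambda-\alpha/2}{\tau+\lambda+\alpha/2}\Big)^2\in[0,1).$$

Let $p_k(\lambda)$ be the result of (3.3) for these scalars, and let $p_k(\lambda)=\omega_k$ in case (b). Then $Q_kv=p_k(\lambda)v$. In case (a), $I-Q_kH$ is the product of the matrices $W$. Hence, in both cases,

$$0\le p_k(\lambda)\le\frac1{\alpha+2\lambda}.\tag{3.4}$$

For runs of type I, (3.3) also gives

$$p_k(1)\le\frac{2l_k}{\tau},\qquad p_k(\kappa)\le\frac{2l_k\tau}{\kappa^2}.\tag{3.5}$$

We shall use the abbreviations

$$m=1+\frac\alpha2,\qquad M=\kappa+\frac\alpha2,\qquad\vartheta=\sqrt{m/M}.$$

## 4. Lower bounds

Let $\chi(\xi)=-1$ if $\cos\xi<-\frac12$, and $\chi(\xi)=1$ otherwise. For odd $n\ge9$ and $0\le j,k<n$, define

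$$X_{jk}=\frac1n\sum_{\nu=0}^{n-1}\chi\Big(\frac{4\pi\nu}n\Big)e^{2\pi\mathrm i\nu(j-k)/n},\qquad Z=\operatorname{diag}(1,-1,1,\dots,1).$$

Then $X$ is a real symmetric circulant, and $X^2=Z^2=I$. Put

$$C=\frac{\kappa+1}2I+\frac{\kappa-1}2X,\qquad S=ZCZ,\qquad A=C+S.\tag{4.1}$$

Because $n$ is odd, $S$ is skew-circulant. It has the same diagonal and eigenvalues as $C$, so $A\in\mathcal T(\kappa)$. We also set

$$\Pi=\tfrac12(I+Z),\qquad Y=\tfrac12(XZ+ZX).$$

The matrix $\Pi$ projects onto the even coordinates. The matrix $Y$ commutes with $X$ and $Z$, and $Y\Pi=\Pi X\Pi$.

**LEMMA 4.1.** *Let $N\ge1$ be an integer and $0<\eta\le\frac12$. For all sufficiently large odd $n$, there are unit vectors $u,v\in\mathbb R^n$ with the following properties.*

1. *$v\ge0$ and $Cv=Sv=\kappa v$.*
2. *$\Pi u=u$, and every real polynomial $f$ of degree at most $3N$ with $\|f(Y)u\|\le1$ satisfies*

$$|f(-1)|\le\sqrt2\,\|f(Y)u\|+\eta,\tag{4.2}$$

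$$|f(t)|\le3\sqrt N\,\big(|t|+\sqrt{t^2-1}\big)^{3N}\qquad(t<-1).\tag{4.3}$$

*Proof.* Consider the monic polynomial whose zeros are the $n$th roots of unity with real part less than $-\frac12$. These zeros come in conjugate pairs in the left half-plane, so its coefficients are nonnegative. Its degree is at most $n/3+1\le(n-1)/2$. Place its $j$th coefficient in position $2j$, fill the other positions with zeros, and normalize to obtain $v$. Then $v$ is orthogonal to every Fourier vector $(e^{2\pi\mathrm i\nu j/n})_j$ with $\chi(4\pi\nu/n)=-1$. Thus $Xv=v=Zv$, which proves the first assertion.

Since $\nu\mapsto2\nu$ permutes the residues modulo $n$, the restriction of $Y$ to the range of $\Pi$ is the Toeplitz matrix $Y_n=(y^{(n)}_{j-k})$ of order $(n+1)/2$, where

$$y_j^{(n)}=\frac1n\sum_{\nu=0}^{n-1}\chi\Big(\frac{2\pi\nu}n\Big)e^{2\pi\mathrm i\nu j/n},\qquad|j|\le\frac{n-1}2.$$

These Riemann sums converge to the Fourier coefficients $y_j$ of $\chi$. By Parseval's identity, both sequences have $\ell^2$-norm one, so the convergence holds in $\ell^2$. Consequently, each column of $Y_n$, padded with zeros, converges in $\ell^2$ to the corresponding column of $(y_{j-k})_{j,k\ge0}$. By Lemma 2.2, this operator has spectrum $[-1,1]$. Applying $Y_n$ to its finitely supported approximate eigenvectors shows that every point of $[-1,1]$ is a limit of eigenvalues of $Y_n$.

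Let $D=3N$ and $t_i=\cos(i\pi/D)$ for $0\le i\le D$. Choose eigenvalues $\tilde t_i$ of $Y_n$ that tend to $t_i$. For large $n$, they are distinct and have orthonormal eigenvectors $u_i$ in the range of $\Pi$. Set

$$u=\frac{u_D}{\sqrt2}+\frac1{\sqrt{2D}}\sum_{i<D}u_i.$$

Then $|f(\tilde t_D)|\le\sqrt2\|f(Y)u\|$, and $\|f(Y)u\|\le1$ implies $|f(\tilde t_i)|\le\sqrt{2D}$ for all $i$. Lagrange interpolation at the points $\tilde t_i$ shows that, for large $n$, all such polynomials satisfy $|f(t_i)-f(\tilde t_i)|\le\eta$ for every $i$. This gives (4.2). Since $\sqrt{6N}+\frac12\le3\sqrt N$, Lemma 2.3 gives (4.3). □

As long as $x^k$ and $x^*$ have the sign pattern of $Z$, the step (3.2) multiplies the error by

$$T_k=I-2Q_k\big(A\Pi+\alpha(I-\Pi)\big).\tag{4.4}$$

**LEMMA 4.2.** *For every run of cost at most $N$ with the matrix (4.1), there is a real polynomial $f$ of degree at most $3N$ such that*

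$$\Pi\,T_{K-1}\cdots T_0\,\Pi=f(Y)\Pi,\qquad f(-1)=\prod_{k<K}\big(1-4p_k(1)\big).\tag{4.5}$$

*If $2\le\alpha\le\kappa/8$, then also*

$$f(t_\alpha)\ge\prod_{k<K}\big(1+\alpha p_k(1)\big),\qquad\text{where }\ t_\alpha=-\frac{M+m}{M-m}.\tag{4.6}$$

*Proof.* We divide the proof into four steps.

*(i) Reduction to order two.* Every function of $C$ is a linear combination of $I$ and $X$, and every function of $S$ is one of $I$ and $ZXZ$. Using $ZX=2Y-XZ$, we can therefore write

$$T_{K-1}\cdots T_0=f_0(Y)+f_1(Y)Z+f_2(Y)X+f_3(Y)XZ$$

with real polynomials $f_i$. The first identity in (4.5) follows with $f(t)=f_0(t)+f_1(t)+t(f_2(t)+f_3(t))$.

This computation uses only $X^2=Z^2=I$. It remains valid, with the same $f$, for

$$X=\begin{bmatrix}t&1-t\\1+t&-t\end{bmatrix},\qquad Z=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad t\in\mathbb R.$$

For the rest of the proof, all matrices are built from this pair. Here $Y=tI$, so $f(t)$ is the $(1,1)$ entry of $T_{K-1}\cdots T_0$.

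By (3.1), the entries of $V$ and $W$ have degrees at most $2$ and $3$ in $t$. Hence $Q_k$ has degree at most $3l_k-1$, and $\deg f\le3N$. At $t=-1$, both $C$ and $S$ fix the first unit vector. This gives the second identity in (4.5).

*(ii) One sweep at $t=t_\alpha$.* Put $s=m+M$ and $\beta=\sqrt{mM}$. After a diagonal similarity, which changes neither $Z$ nor any $(1,1)$ entry, we have

$$C+\frac\alpha2I=\begin{bmatrix}0&-\beta\\\beta&s\end{bmatrix},\qquad S+\frac\alpha2I=\begin{bmatrix}0&\beta\\-\beta&s\end{bmatrix},\qquad H=\begin{bmatrix}0&0\\0&2s\end{bmatrix}.$$

With $\tau=\sigma+\alpha/2$ and $\Delta=(\tau+m)(\tau+M)$, formula (3.1) yields

$$V=\begin{bmatrix}V_{11}&g\\g&V_{22}\end{bmatrix}=\frac{2\tau}{\Delta^2}\begin{bmatrix}(\tau+s)^2+\beta^2&\beta s\\\beta s&\tau^2+\beta^2\end{bmatrix},\qquad W=\begin{bmatrix}1&-2sg\\0&d\end{bmatrix},$$

where $d=1-2sV_{22}=(\tau-m)^2(\tau-M)^2/\Delta^2$. The scalars that define $p_k(1)$ are

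$$\hat v=\frac{2\tau}{(\tau+m)^2},\qquad\hat w=1-2m\hat v=\Big(\frac{\tau-m}{\tau+m}\Big)^2.$$

These formulas give

$$0\le d\le\hat w,\qquad d\le1-2\beta g,\qquad V_{11}\ge\max\{\hat v,\ sg/\beta\},\qquad0\le g\le\vartheta\hat v.\tag{4.7}$$

The last inequality is equivalent to $sM\le(\tau+M)^2$, which holds because $2\tau>\alpha\ge m$.

*(iii) A sequence of sweeps.* Along with (3.3), start from $p=0$ and update $p^+=p+\hat v(1-2mp)$. Then $1-2mp^+=\hat w(1-2mp)\ge0$, and the final value of $p$ is $p_k(1)$. We claim that

$$Q_{11}\ge p,\qquad0\le Q_{12},\,Q_{21}\le\vartheta p,\qquad0\le1-2sQ_{22}\le1-2mp.\tag{4.8}$$

This holds for $Q=0$. Since $\beta\vartheta=m$, the upper bound on $Q_{21}$ is equivalent to $1-2\beta Q_{21}\ge1-2mp$, and (4.7) implies $1-2\beta g\ge\hat w$. Assuming (4.8), we obtain $Q_{21}^+=dQ_{21}+g\ge0$ and

$$\begin{aligned}1-2\beta Q_{21}^+&\ge(1-2\beta g)(1-2\beta Q_{21})\ge\hat w(1-2mp),\\ Q_{11}^+-Q_{11}&=V_{11}-2sgQ_{21}\ge V_{11}(1-2\beta Q_{21})\ge\hat v(1-2mp),\\ Q_{12}^+-Q_{12}&=g(1-2sQ_{22})\in[0,\ \vartheta\hat v(1-2mp)],\\ 1-2sQ_{22}^+&=d(1-2sQ_{22})\in[0,\ \hat w(1-2mp)].\end{aligned}$$

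This proves (4.8) by induction, for arbitrary shifts.

In particular, $Q=Q_k$ and $p=p_k(1)$ satisfy $Q_{11}\ge p$, $0\le Q_{12},Q_{21}\le\vartheta p$, and $0\le2\alpha Q_{22}\le1$. These three properties also hold for a Jacobi step, where $Q=pI$.

*(iv) An invariant cone.* Since $A_{11}=-\alpha$ at $t=t_\alpha$,

$$T_k=\begin{bmatrix}1+2\alpha Q_{11}&-2\alpha Q_{12}\\2\alpha Q_{21}&1-2\alpha Q_{22}\end{bmatrix}.$$

The assumptions $\alpha\le\kappa/8$ and $\kappa\ge2^{12}$ give $\vartheta\le\frac14$. If $|\xi_2|\le\xi_1$, it follows that

$$\begin{aligned}(T_k\xi)_1&\ge(1+2\alpha(1-\vartheta)p)\,\xi_1\ge(1+\alpha p)\,\xi_1,\\ |(T_k\xi)_2|&\le(1+2\alpha\vartheta p)\,\xi_1\le(1+\alpha p)\,\xi_1.\end{aligned}$$

Thus $T_k$ preserves the cone $|\xi_2|\le\xi_1$ and multiplies the first component by at least $1+\alpha p_k(1)$. Starting from $\xi=(1,0)^T$ gives (4.6). □

**THEOREM 4.3.** *Let $\kappa\ge2^{12}$, let $N\ge1$ be an integer, and let $\gamma\in\{\frac34,\frac23\}$. There are a matrix in $\mathcal T(\kappa)$, a vector $q$, and a starting pair with $d_0>0$ such that*

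$$\|z^K-z^*\|\ge\exp\Big(-10-\frac{160N}{\kappa^\gamma}\Big)\,d_0\tag{4.9}$$

*for every $\alpha>0$ and every run of cost at most $N$ that is of type I if $\gamma=\frac34$, or of type III if $\gamma=\frac23$.*

*Proof.* Put $\tilde N=N\kappa^{-\gamma}$ and $\varepsilon_0=\exp(-8-160\tilde N)$. Take $A$, $u$, and $v$ from (4.1) and Lemma 4.1 with $\eta=\varepsilon_0/4$.

We construct two problems with the matrix $A$, each with $d_0=1$, such that every admissible choice of parameters leaves an error of at least $\varepsilon_0/2$ in one of them. This suffices. Indeed, interlacing their coordinates gives a single problem with $1\le d_0\le2$ and the Toeplitz matrix $A\otimes I_2$. Its parts are $C\otimes I_2$ and $S\otimes I_2$, so Method 1 acts separately on the two problems. The error is then at least $\varepsilon_0d_0/4$, which implies (4.9).

We use repeatedly that $1-t\ge e^{-2t}$ for $0\le t\le\frac12$.

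• *Case I: Either $\alpha\le\kappa^{1-\gamma}$, or $\gamma=\frac34$, $\alpha\le\kappa^{1/2}$, and $\tau\le\kappa^{3/4}$.*

The first problem is

$$q=-2\kappa\varepsilon_0v,\qquad z^0=0,\qquad w^0=2\kappa(1-\varepsilon_0)v.$$

Its solution is $z^*=\varepsilon_0v$, $w^*=0$, so $d_0=1$. By (3.4) and (3.5), we have $2\alpha p_k(\kappa)\le\frac12$ and $\sum_k2\alpha p_k(\kappa)\le4\tilde N$. Therefore

$$\Lambda_k:=\prod_{i<k}\big(1-2\alpha p_i(\kappa)\big)\ge e^{-8\tilde N}\ge\varepsilon_0\qquad(k\le K).$$

For $x\le0$, we have $r(x)=2\alpha x+q$. Induction in (3.2) now gives

$$x^k=-\frac\kappa\alpha(\Lambda_k-\varepsilon_0)\,v\le0.$$

Hence $z^K=0$ and $\|z^K-z^*\|=\varepsilon_0$.

• *Case II: All other parameters.* Here $\alpha>\kappa^{1/4}\ge8$.

Let $\mathbf 1$ be the vector of ones. The second problem is

$$z^*=L\Pi\mathbf 1,\quad w^*=L(I-\Pi)\mathbf 1,\quad q=w^*-Az^*,\quad z^0=z^*+u,\quad w^0=w^*,$$

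where $L\ge1$ is chosen as follows.

For $\alpha\ge1$, formula (3.1) gives $\|V\|\le1/\alpha$ and $\|W\|\le2+2\kappa$. Thus $\alpha\|Q_k\|$ is bounded in terms of $\kappa$ and $N$ alone. With $J=\Pi+\alpha(I-\Pi)$, the same is true of

$$JT_kJ^{-1}=I-2JQ_k(A\Pi+I-\Pi).$$

Since $Ju=u$, we can choose $L=L(\kappa,N)$ larger than $\|JT_{k-1}\cdots T_0u\|$ for all these runs and all $k\le K$.

Now $2Jx^*=LZ\mathbf 1$ and $x^0-x^*=u/2$. By induction, every $x^k$ has the sign pattern of $Z$, and $x^k-x^*=\frac12T_{k-1}\cdots T_0u$. Lemma 4.2 yields

$$z^K-z^*=f(Y)u.$$

We may assume that $\|f(Y)u\|\le1$, since otherwise the error is already large enough. We claim that

$$\bar p:=\sum_{k<K}p_k(1)\le1+20\tilde N.\tag{4.10}$$

If $\alpha\ge\kappa^{3/4}$, this follows from (3.4). If $\gamma=\frac34$ and $\tau>\kappa^{3/4}$, it follows from (3.5). Since Case I is excluded, it remains to consider

$$\kappa^{2\gamma-1}\le\alpha\le\kappa^{3/4}\le\kappa/8.$$

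In this range, $\vartheta\le\min\{\frac14,\sqrt{\alpha/\kappa}\}$ and

$$|t_\alpha|+\sqrt{t_\alpha^2-1}=\frac{1+\vartheta}{1-\vartheta}\le e^{3\vartheta}.$$

Because $\alpha p_k(1)\le1$, the estimates (4.6) and (4.3) give

$$e^{\alpha\bar p/2}\le f(t_\alpha)\le3\sqrt N\,e^{9N\sqrt{\alpha/\kappa}}.$$

Consequently,

$$\bar p\le\frac{\ln(9N)}\alpha+\frac{18N}{\sqrt{\alpha\kappa}}\le\frac{\ln\kappa+9N/\kappa}{\kappa^{1/3}}+18\tilde N\le1+20\tilde N,$$

which proves (4.10).

Since $4p_k(1)\le\frac12$, formula (4.5) now gives $f(-1)\ge e^{-8\bar p}\ge\varepsilon_0$. By (4.2),

$$\|z^K-z^*\|\ge\frac{3\varepsilon_0}{4\sqrt2}\ge\frac{\varepsilon_0}2.\qquad\square$$

## 5. Nearly optimal parameters

Let $A\in\mathcal T(\kappa)$ be arbitrary, and let $2\le\alpha\le\kappa$. For an iterate $x$, write

$$e=x-x^*,\qquad F=H^{-1}r(x),\qquad R=H^{-1}(\alpha I-A),\qquad y=|x|-|x^*|.$$

Then $e-F=Ry$ and $\|y\|\le\|e\|$, so $\|F\|\le2\|e\|$. Also,

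$$\|z^k-z^*\|\le2\|e^k\|,\qquad2\|e^0\|\le\kappa d_0.\tag{5.1}$$

A *long step* is an outer step consisting of

$$l^*=\big\lceil2\sqrt{\kappa/\alpha}\,\ln\kappa\big\rceil\quad\text{sweeps with the shift}\quad\sigma^*=\sqrt{mM}-\frac\alpha2.$$

This is the shift recommended in [16]. The matrix $(\alpha+\sigma^*)I+S$ has condition number at most $1/\vartheta\le\sqrt\kappa$. Conjugation by it turns $W$ into a product of two symmetric matrices, each of norm at most $(1-\vartheta)/(1+\vartheta)$; compare [2, 11]. Since $\vartheta^2\ge\alpha/(3\kappa)$,

$$\|W^{l^*}\|\le\sqrt\kappa\,e^{-4l^*\vartheta}\le\kappa^{-4}.$$

The error $e^+=e-F+W^{l^*}F$ after a long step therefore satisfies

$$\|e^+-(e-F)\|\le2\kappa^{-4}\|e\|.\tag{5.2}$$

• *Case I: The shift is fixed.*

Take $\alpha=2\sqrt\kappa$, which is the choice of [16] for the eigenvalue bounds $2$ and $2\kappa$, and use only long steps. Then $\|R\|\le(\sqrt\kappa-1)/(\sqrt\kappa+1)$, and (5.2) gives

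$$\|e^{k+1}\|\le(1-\kappa^{-1/2})\|e^k\|\tag{5.3}$$

at a cost of $O(\kappa^{1/4}\ln\kappa)$ per outer step.

• *Case II: The steps vary.*

The proof of Theorem 4.3 exposes two different needs. Its first problem requires many outer steps, which may be cheap. Its second problem requires progress on small eigenvalues, which a few accurate steps can supply. We therefore mix the two kinds of step.

**METHOD 2.** Randomized MCSCS iteration.

*Step 1:* Choose $2\le\alpha\le\sqrt\kappa$ and one of the following *short steps*:

(a) one sweep with $\sigma=\rho-\alpha$, where $\rho=48\kappa(\kappa/\alpha)^{1/4}$;

(b) one Jacobi step with $\omega=1/\rho$, where $\rho=48\kappa$.

*Step 2:* Independently for $k=0,1,\dots$, take a long step with probability $\mu=\alpha^2/(4\rho)$, and a short step otherwise.

**THEOREM 5.1.** *Let $\kappa\ge2^{12}$ and $A\in\mathcal T(\kappa)$. For every $q$ and every starting pair, both versions of Method 2 satisfy*

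$$\big(\mathbb E\|z^k-z^*\|^2\big)^{1/2}\le\kappa^2\Big(1-\frac\alpha{64\rho}\Big)^kd_0.$$

*Proof.* Let $\delta=6\kappa/\rho$, so that $\mu\le\delta\le\frac18$. A short step maps $e$ to $e-PF$, where $P=VH$ in version (a) and $P=H/\rho$ in version (b). Define $P_0=V_0H$, where

$$V_0=\frac{2\rho-\alpha}{\rho}(\rho I+A)^{-1}\ \text{ in (a)},\qquad V_0=\frac1\rho I\ \text{ in (b)}.$$

In both versions, $H/\rho\le P_0\le2H/\rho\le\delta I$. Put

$$G=\mu I+(1-\mu)P_0,\qquad\Psi=(1-\mu)P_0G^{-1}=I-\mu G^{-1},\qquad\Gamma=I-R^2=4\alpha AH^{-2}.$$

These matrices are functions of $A$, so they commute, and their eigenvalues lie in $(0,1]$.

Let $g_1=\|e-F\|_\Gamma$ and $g_2=\|F\|_\Psi$. From $e-F=Ry$, we obtain

$$2e^TF-\|F\|^2=\|e\|^2-\|Ry\|^2\ge\|y\|_\Gamma^2\ge g_1^2.\tag{5.4}$$

We next show that

$$PF=P_0(F-h)\qquad\text{with}\qquad\|h\|\le\|h\|_{\Gamma^{-1}}\le g_2/192.\tag{5.5}$$

In version (b), take $h=0$. In version (a), we have $V^{-1}=V_0^{-1}+CS/(2\rho-\alpha)$, and hence

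$$P=P_0-\frac{V_0CSP}{2\rho-\alpha}.$$

So the identity in (5.5) holds with $h=H^{-1}CSPF/(2\rho-\alpha)$.

The last display also gives $\|PF\|\le\|P_0F\|+(\kappa/\rho)^2\|PF\|$. Since $P_0^2=P_0G\Psi/(1-\mu)\le3\delta^2\Psi$, we conclude that $\|PF\|\le4\delta g_2$. Moreover, $A\ge C$ implies $\|A^{-1/2}C\|\le\sqrt\kappa$. Thus

$$\|h\|_{\Gamma^{-1}}=\frac{\|A^{-1/2}Hh\|}{2\sqrt\alpha}\le\frac{\kappa^{3/2}\cdot4\delta g_2}{2\rho\sqrt\alpha}=\frac{\delta^2}3\sqrt{\frac\kappa\alpha}\;g_2=\frac{g_2}{192},$$

which proves (5.5).

Fix the current iterate. Let $\tilde e=e-F$ if the next step is long, and $\tilde e=e-PF$ if it is short. Expanding the squares gives

$$\mathbb E\|\tilde e\|_{G^{-1}}^2=\|e\|_{G^{-1}}^2-2e^TF+\|F\|^2-g_2^2+2(\Psi e)^Th+\|F-h\|_{P_0\Psi}^2.$$

Because $\|\Psi e\|_\Gamma\le g_1+g_2$, the estimate (5.5) yields

$$2(\Psi e)^Th\le\frac{(g_1+g_2)g_2}{96}\le\frac{g_1^2+g_2^2}4,\qquad\|F-h\|^2_{P_0\Psi}\le\delta(g_2+\|h\|)^2\le\frac{g_2^2}2.$$

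Together with (5.4), these give

$$\mathbb E\|\tilde e\|_{G^{-1}}^2\le\|e\|_{G^{-1}}^2-\tfrac14(g_1^2+g_2^2).\tag{5.6}$$

Set $c=\alpha/(2\rho)$, and note that $c\ge\kappa^{-2}$. We have $G\ge G\Psi\ge H/(2\rho)\ge cI$. We also have $G\Gamma\ge cI$. To see this, let $\lambda\ge2$ be an eigenvalue of $A$. The corresponding eigenvalue of $G\Gamma$ is at least

$$\mu\,\frac{4\alpha\lambda}{(\alpha+\lambda)^2}\ge\frac{2\mu}\alpha=c\quad\text{if }\lambda\le\alpha,\qquad\frac{2\alpha\lambda}{\rho(\alpha+\lambda)}\ge2c\quad\text{if }\lambda\ge\alpha.$$

It follows that

$$g_1^2+g_2^2\ge c\big(\|e-F\|_{G^{-1}}^2+\|F\|_{G^{-1}}^2\big)\ge\frac c2\|e\|_{G^{-1}}^2.$$

By (5.6), $(\mathbb E\|\tilde e\|_{G^{-1}}^2)^{1/2}\le(1-c/16)\|e\|_{G^{-1}}$. By (5.2), the true new error $e^+$ satisfies

$$\|e^+-\tilde e\|_{G^{-1}}\le2c^{-1/2}\kappa^{-4}\|e\|_{G^{-1}}\le\frac c{32}\|e\|_{G^{-1}}.$$

Minkowski's inequality now gives $(\mathbb E\|e^+\|_{G^{-1}}^2)^{1/2}\le(1-c/32)\|e\|_{G^{-1}}$. The theorem follows by iterating this estimate and using $\kappa^{-2}I\le G\le I$ and (5.1). □

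For $\varepsilon>0$, let $N_{\rm I}$ be the least positive integer $N$ with the following property: for every $A\in\mathcal T(\kappa)$, every $q$, and every starting pair, some run of type I and cost at most $N$ reaches $\|z^K-z^*\|\le\varepsilon d_0$. Define $N_{\rm II}$ and $N_{\rm III}$ in the same way.

**THEOREM 5.2.** *There is an absolute constant $c_1$ such that, for $\kappa\ge2^{12}$ and $0<\varepsilon\le\kappa^{-2}$,*

$$\begin{aligned}\frac{\kappa^{3/4}}{480}&\le\frac{N_{\rm I}}{\ln(1/\varepsilon)}\le c_1\kappa^{3/4}\ln\kappa,\\ \frac{\kappa^{2/3}}{480}&\le\frac{N_{\rm II}}{\ln(1/\varepsilon)}\le c_1(\kappa\ln\kappa)^{5/7},\\ \frac{\kappa^{2/3}}{480}&\le\frac{N_{\rm III}}{\ln(1/\varepsilon)}\le c_1(\kappa\ln\kappa)^{2/3}.\end{aligned}$$

*The upper bounds are achieved by rules that depend only on $\kappa$ and $\varepsilon$. The first rule is deterministic, and the other two succeed with probability at least $\frac12$.*

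*Proof.* Theorem 4.3 shows that $N\ge\kappa^\gamma(\ln(1/\varepsilon)-10)/160$ is necessary. Since $\ln(1/\varepsilon)\ge15$, the lower bounds follow. The first upper bound follows from (5.1) and (5.3).

By Theorem 5.1, Method 2 has root mean square error at most $\varepsilon d_0/2$ after $O((\rho/\alpha)\ln(1/\varepsilon))$ outer steps. Each step has expected cost at most $1+\mu l^*$, so the expected total cost is

$$O\Big(\Big(\frac\rho\alpha+\sqrt{\alpha\kappa}\,\ln\kappa\Big)\ln\frac1\varepsilon\Big).$$

Take $\alpha=\kappa^{3/7}(\ln\kappa)^{-4/7}$ in version (a), which is of type II, and $\alpha=\kappa^{1/3}(\ln\kappa)^{-2/3}$ in version (b). Both values lie in $[2,\sqrt\kappa]$ and give the stated orders. By Markov's inequality, the error exceeds $\varepsilon d_0$ with probability at most $\frac14$, and the cost exceeds four times its mean with probability at most $\frac14$. □

## 6. Conclusions

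On the class $\mathcal T(\kappa)$, the parameters of Wu and Li, used with $l^*$ inner sweeps, are optimal for their method in the worst case up to a factor $O(\ln\kappa)$. Varying the shift lowers the exponent from $3/4$ to at most $5/7$, but cannot lower it below $2/3$. With damped Jacobi steps admitted, the exponent is exactly $2/3$.

For CSCS sweeps alone, we have not closed the gap between $2/3$ and $5/7$. We have not treated runs in which $\alpha$ changes. The order of the matrices in Theorem 4.3 depends on $\kappa$ and $N$ and has not been estimated, so the bounds do not exclude faster convergence for a fixed order or for particular matrices such as those tested in [16].

## REFERENCES

[1] Z.-Z. BAI, *Modulus-based matrix splitting iteration methods for linear complementarity problems*, Numer. Linear Algebra Appl., 17 (2010), pp. 917–933.

[2] Z.-Z. BAI, G. H. GOLUB, AND M. K. NG, *Hermitian and skew-Hermitian splitting methods for non-Hermitian positive definite linear systems*, SIAM J. Matrix Anal. Appl., 24 (2003), pp. 603–626.

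[3] P. L. COMBETTES AND J.-C. PESQUET, *Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping*, SIAM J. Optim., 25 (2015), pp. 1221–1248.

[4] X.-M. GU, T.-Z. HUANG, H.-B. LI, S.-F. WANG, AND L. LI, *Two CSCS-based iteration methods for solving absolute value equations*, J. Appl. Anal. Comput., 7 (2017), pp. 1336–1356.

[5] P. R. HALMOS, *Two subspaces*, Trans. Amer. Math. Soc., 144 (1969), pp. 381–389.

[6] P. HARTMAN AND A. WINTNER, *The spectra of Toeplitz's matrices*, Amer. J. Math., 76 (1954), pp. 867–882.

[7] B. KUMAR, A. K. S. SENGAR, AND DEEPMALA, *Projection-based and modulus-based equivalent reformulations of the linear complementarity problem and corresponding iterative methods: a review*, Preprint, arXiv:2611.23948, 2026.

[8] K. MISHCHENKO, G. MALINOVSKY, S. STICH, AND P. RICHTÁRIK, *ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally!*, in Proceedings of the 39th International Conference on Machine Learning, PMLR 162, 2022.

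[9] A. S. NEMIROVSKY AND D. B. YUDIN, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[10] Y. NESTEROV, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

[11] M. K. NG, *Circulant and skew-circulant splitting methods for Toeplitz systems*, J. Comput. Appl. Math., 159 (2003), pp. 101–108.

[12] A. SADIEV, D. KOVALEV, AND P. RICHTÁRIK, *Communication acceleration of local gradient methods via an accelerated primal-dual algorithm with inexact prox*, Preprint, arXiv:2207.03957, 2022.

[13] E. L. WACHSPRESS, *Iterative Solution of Elliptic Systems*, Prentice-Hall, Englewood Cliffs, 1966.

[14] O. B. WIDLUND, *On the rate of convergence of an alternating direction implicit method in a noncommutative case*, Math. Comp., 20 (1966), pp. 500–515.

[15] M.-H. WU AND C.-L. LI, *A preconditioned modulus-based matrix multisplitting block iteration method for the linear complementarity problems with Toeplitz matrix*, Calcolo, 56 (2019), Art. 13.

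[16] M.-H. WU AND C.-L. LI, *Modulus-based circulant and skew-circulant splitting iteration method for the linear complementarity problem with a Toeplitz matrix*, Electron. Trans. Numer. Anal., 55 (2022), pp. 391–400.
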